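\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\T}{\mathbb T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\ii}{\mathrm i}

\begin{document}

\title{\bf Limit Laws for Pivots and Reflection Coefficients
of Complex Gaussian Toeplitz Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The classical formulas for the inverse of a Toeplitz matrix involve division
by a corner entry of that inverse. The estimates of Pan and Qian for random
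Toeplitz matrices leave these entries undetermined. We find their joint limit
law when the $2n-1$ diagonals are independent standard complex Gaussian
variables. Let $(p_1,\dots,p_n)^T$ be the first column of the inverse. There is
a constant $\beta>0$ such that $\beta n|p_1|^2$ and $|p_n/p_1|^2$ each converge
in distribution to the absolute value of a standard Cauchy variable, whereas
$\sqrt{\beta n}\,p_n$ converges to the ratio of two independent standard
complex Gaussian variables. This gives the limit laws of the $n$th Toeplitz
pivot, the reflection coefficient and the $n$th Hankel pivot. We identify
$\beta$ through the growth of the determinant, but not in closed form. Real
entries are not covered.
\end{abstract}

\section{Introduction}

Let $T_n=(t_{i-j})_{i,j=1}^n$ be a Toeplitz matrix, and let
$(p_1,\dots,p_n)^T$ be the first column of $T_n^{-1}$. The Gohberg--Semencul
formula \cite{GS72} expresses $p_1T_n^{-1}$ through two columns of the inverse.
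The Gohberg--Krupnik formula \cite{GK72} is an analogue with the factor $p_n$.
Pan and Qian \cite{PQ12} applied these formulas to the question of \cite{SST06}
on the conditioning of random structured matrices. Their estimates therefore
concern the inverse multiplied by a corner entry. For the entry
$p_1=\det T_{n-1}/\det T_n$ itself they give only an upper bound, from
Hadamard's inequality, on the geometric mean of the ratios
$|\det T_{h+1}/\det T_h|$. The estimates in the sequel \cite{PSZ15} are
conditional on bounds for two corner entries.

The same entries govern the standard algorithms. The number $1/p_1$ is the
$n$th pivot of Gaussian elimination with no pivoting, and of the Levinson and
Schur recursions. Up to sign, $p_n/p_1$ is a reflection coefficient of these
recursions and $1/p_n$ is the $n$th pivot of a Hankel matrix.

For unstructured Gaussian matrices the pivots are well understood \cite{YC97},
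\cite{U26}, because each step brings an independent row and column. A Toeplitz
step brings only two new entries. The literature on random Toeplitz matrices
treats norms \cite{M07}, global spectral distributions \cite{BDJ06},
\cite{SV11}, \cite{BV26}, and banded matrices \cite{M26}. The poles of the
associated Pad\'e approximants are studied in \cite{BP09} and \cite{DV24}. We
know of no published result that gives even the order of a single pivot. We
prove the following.

\begin{theorem}\label{thmain}
Let the $t_k$ be independent standard complex Gaussian variables,
$\E|t_k|^2=1$. There is a constant $\beta\in(0,\infty)$ such that
\begin{equation}\label{eqdet}
\E\log|\det T_n|^2=n\log(\beta n/e)+O(\log^3n),
\end{equation}
and for all real $s$ and $t$,
\begin{equation}\label{eqmain}
\lim_{n\to\infty}\E\,(\beta n|p_1|^2)^{\ii s}(\beta n|p_n|^2)^{\ii t}
=\frac{\Gamma(1+\ii s)\,\Gamma(1+\ii t)\,\Gamma(1-\ii s-\ii t)}
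{\Gamma(1+\ii s/2)\,\Gamma(1-\ii s/2)} .
\end{equation}
\end{theorem}

The substitutions $t_k\mapsto e^{\ii(\theta+k\theta')}t_k$ show that for
$n\ge2$ the arguments of $p_1$ and $p_n$ are uniform, and independent of each
other and of the moduli. Hence (\ref{eqmain}) determines the limit law of the
complex pair. Now $\Gamma(1+\ii t)\Gamma(1-\ii t)=\pi t/\sinh\pi t$ is the
characteristic function of the logarithm of a ratio of independent exponential
variables, and $1/\cosh(\pi t/2)$ is that of $\log|\xi|$ for a standard Cauchy
variable $\xi$. The cases $t=0$, $s=-t$ and $s=0$ give the marginal laws.

\begin{corollary}\label{comain}
Under the same assumptions, for every $y\ge0$,
\begin{gather*}
\PP\{\beta n|p_1|^2\le y\}\to\frac2\pi\arctan y,\qquad
\PP\{|p_n/p_1|^2\le y\}\to\frac2\pi\arctan y,\\
\PP\{\beta n|p_n|^2\le y\}\to\frac y{1+y}.
\end{gather*}
\end{corollary}

Thus both factors left open in \cite{PQ12} have order $n^{-1/2}$ in the complex
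model. Up to scale, Hankel pivots obey the same limit law $y/(1+y)$ as the
pivots of an unstructured complex Gaussian matrix. Toeplitz pivots obey a
different law.

The proof regards four neighboring minors as the values at the origin of four
analytic functions in the unit disc. Jensen's formula splits the logarithm of a
ratio of minors into a sum over zeros and a mean over a circle. We show that
multiplying the symbol by a large analytic weight hardly changes the law of the
ratio, and so we may choose the weight at random. The zeros then form an almost
determinantal process, which produces the right-hand side of (\ref{eqmain}).
The main difficulty is to prove that the circle mean is asymptotically
deterministic. We show that it is almost invariant under changes of the weight
and of the order, and compare it with a geometric mean of many pivots.

Several ingredients have known models. The change of variable in
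Section~\ref{sweight} is of the kind used by Johansson \cite{J88} for the
strong Szeg\H o theorem. Averaging over rank one Toeplitz directions occurs in
\cite{SV11}. The use of zeros as coordinates follows Jacobi inversion
\cite{Mu84}. The product in Lemma~\ref{leX} reflects the independence of the
moduli in the Bergman process of Peres and Vir\'ag \cite{PV05}.

Section~\ref{sdef} fixes the notation. Section~\ref{sinv} bounds inverses,
Section~\ref{sweight} treats weights, and Section~\ref{sgeom} treats geometric
means of pivots. Sections~\ref{szeros} and \ref{srand} describe the zeros, and
Section~\ref{smean} the circle means. Section~\ref{sproof} completes the proof,
and Section~\ref{sconc} lists what remains open.

\section{Some definitions and basic results}\label{sdef}

The unit circle $\T$ carries normalized arc length, and $\cP_m$ is the space of
polynomials of degree less than $m$. We write $\|\xi\|_p$ for the $L^p$ norm of
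a random variable and $\|H\|$ for the spectral norm of a matrix. Throughout,
$n$ is large and $\ell=\log n$.

A {\em white noise} is a linear map $L$ on $L^2(\T)$ such that the $L(z^k)$,
$k\in\mathbb Z$, are independent standard complex Gaussian variables. Its
composition with a unitary operator is again a white noise. Almost surely $L$
is defined on all functions analytic near $\T$ simultaneously.

A {\em state} is a triple $\omega=(m,b,V)$, where $m$ and $b$ are integers and
$V$ is analytic near $\T$ with mean zero. States are added componentwise. The
{\em weight} of $\omega$ is $w=z^be^V$, and
$$D(\omega)=D_m[w]=\det\big(L(wz^{i+j})\big)_{i,j=0}^{m-1},\qquad
\mu_m=\E\log|D_m[1]|.$$
If $L(z^k)=t_{n-1-k}$, then reversal of the rows and Cramer's rule give
\begin{equation}\label{eqcorner}
|\det T_n|=|D_n[1]|,\qquad |p_1|=\Big|\frac{D_{n-1}[z]}{D_n[1]}\Big|,\qquad
|p_n|=\Big|\frac{D_{n-1}[1]}{D_n[1]}\Big|.
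\end{equation}
On $\T$ write $v=\log|w|=\sum\hat v_kz^k=v_++v_-$, where $v_+$ and $v_-$
collect the positive and the negative powers. Put
$\cE(\omega)=\sum_{k>0}k|\hat v_k|^2$.

\begin{definition}
A state $\eta=(j,b,V)$ has {\em size at most} $S$, where $S\ge\ell$, if
$|j|,|b|\le S$ and $V$ is analytic with $|V|\le S$ for $|\log|z||<1/S$. Fix a
constant $A$. A state $\omega$ is {\em admissible} if $\omega-(n,0,0)$ has size
at most $\ell^A$. A state $\eta$ is {\em tame} if it has size at most $\ell^A$
and the modulus of its weight lies between $\ell^{-A}$ and $\ell^A$ on $\T$.
\end{definition}

Our estimates hold for every fixed $A$, uniformly over such states. The
positive constants $C$ and $c$ and the terms $o(1)$ may depend on $A$. We
enlarge $A$ when necessary.

\begin{fact}\label{faszego}
For admissible $\omega$, the $m\times m$ Toeplitz determinant with symbol $e^v$
equals $e^{\cE(\omega)}(1+O(1/n))$.
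\end{fact}

\begin{proof}
By \cite{BO00} it equals $e^{\cE(\omega)}\det(I-K)$. Here
$K=(\sum_{k\ge1}a_{i+k}\bar a_{j+k})_{i,j\ge m}$, and the $a_k$ are the Fourier
coefficients of $e^{v_--v_+}$. They satisfy $|a_k|\le\exp(CS^2-|k|/(2S))$ for
$S=\ell^A$.
\end{proof}

\begin{fact}\label{fadpp} (See \cite[Chapter 4]{HKPV09}.)
Let $\Pi$ be the orthogonal projection onto the span of linearly independent
square integrable functions $\varphi_0,\dots,\varphi_{N-1}$. Let
$x_1,\dots,x_N$ have joint density proportional to $|\det(\varphi_j(x_k))|^2$.
Identify a function $g$ with its multiplication operator. Then
$\E\sum g(x_k)=\operatorname{tr}\Pi g\Pi$ and
$\E\prod g(x_k)=\det(\Pi g\Pi+I-\Pi)$. For real $g$ the variance of
$\sum g(x_k)$ is at most $\E\sum g(x_k)^2$.
\end{fact}

We call this the {\em determinantal process of} $\Pi$. We also use the
following consequence of the Cauchy--Schwarz inequality.

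\begin{fact}\label{fatv}
If two laws are within $\epsilon$ in total variation and $\|\xi\|_2\le M$ under
both, then the two means of $\xi$ differ by at most $CM\sqrt\epsilon$.
\end{fact}

\section{Inverses and low rank modifications of Gaussian Hankel matrices}
\label{sinv}

The bounds in this section are crude, but suffice for our purpose.

\begin{lemma}\label{leinv}
Let $\omega$ be admissible and let $\ell^{-A}\le|\varsigma|\le\ell^A$ on $\T$.
Let $H$ be the matrix of the form $L(\varsigma fg)$ in an orthonormal basis of
$\cS=e^{v_+}\cP_m$.

(a) We have $\E\|H\|\le n^2$ and $\E\|H^{-1}\|\le n^{1/2+o(1)}$.

(b) If $V=0$, the basis is $1,z,\dots,z^{m-1}$, and $\min(k,m-1-k)\le\ell^A$,
then column $k$ of $H^{-1}$ has expected norm at most $n^{1/4+o(1)}$.
\end{lemma}

\begin{proof}
A function $f=e^{v_+}p\in\cS$ is analytic in the unit disc. For
$1\le|z|\le1+1/n$ we have $|f|\le C|e^{v_-}z^{-m}p|$, and the latter function
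is analytic outside the disc and has modulus $|f|$ on $\T$. So the $L^2$ norm
of $f$ on every circle within $1/n$ of $\T$ is at most $C\|f\|_{L^2}$.
Averaging $|f|^2$ over discs of radius $1/n$ gives
\begin{equation}\label{eqnik}
\|f\|_{L^\infty}\le C\sqrt n\,\|f\|_{L^2},\qquad\text{hence}\qquad
\|f\|_{L^2}^q\le Cn^{(2-q)/2}\|f\|_{L^q}^q\quad(1\le q<2).
\end{equation}
The same holds on the space $e^{2v_+}\cP_{2m-1}$ spanned by the products. The
bound on $\|H\|$ follows entrywise.

The matrix $H$ is a linear function of the Gaussian functional
$L(\varsigma\,\cdot)$ on this space of products. A sum of $m$ point evaluations
gives a nonsingular matrix, and so $H$ is almost surely nonsingular. Let $k_x$
be the vector of values of the basis at $x$, and let $B(x,y)=k_x^TH^{-1}k_y$.
Let $\nu_x$ be the norm of evaluation at $x$ on the space of products with the
norm $\|\varsigma F\|_{L^2}$. Adding $s$ times evaluation at $x$ and $t$ times
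evaluation at $y$ multiplies $\det H$ by
$$R(s,t)=(1+sB(x,x))(1+tB(y,y))-stB(x,y)^2,$$
because $H$ is symmetric.

Take $s=1/\nu_x$ and $t=1/\nu_y$, so that the added functional has norm at most
$2$. Condition on all Gaussian coordinates except the coordinate $g$ in its
direction. Then $\det H$ is a polynomial in $g$ of degree at most $2$. If
$\zeta_j$ are its roots, then $|R(s,t)|\le\prod_j(1+2/|g-\zeta_j|)$. Hence
$R(s,t)$ has bounded moments of each order below $1$. Likewise $R(s,0)$ and
$R(0,t)$ have bounded moments of each order below $2$. Since
$stB(x,y)^2=R(s,0)R(0,t)-R(s,t)$, we obtain
$$\E|B(x,y)|^q\le C_q(\nu_x\nu_y)^{q/2}\qquad(q<2).$$

On $\T$ we have $\nu_x\le n^{1/2+o(1)}$. The Frobenius norm of $H^{-1}$ is the
$L^2$ norm of $B$ on $\T^2$. Apply (\ref{eqnik}) in both variables, with $q$
close to $2$, to obtain (a). In case (b), $\nu_x\le n^{o(1)}$ for
$|x|=1-\ell^{-A}$. Applying (\ref{eqnik}) in $y$ gives
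$\E\|H^{-1}k_x\|\le n^{1/4+o(1)}$. Cauchy's formula in $x$ proves (b) for
$k\le\ell^A$. The substitution $z\mapsto1/z$ gives the other end.
\end{proof}

\begin{lemma}\label{lerank}
Let $H$ and $\tilde H$ be random matrices of the same order, at most $n^3$.
Suppose that they and their inverses have expected norms at most $n^{10}$, and
that $\tilde H-H$ is a matrix of rank at most $R$ plus a matrix $Z$ with
$\E\|Z\|\le n^{-100}$. Then
$\|\log|\det\tilde H/\det H|\,\|_4\le C(R+1)\ell$.
\end{lemma}

\begin{proof}
Let $M=\|H^{-1}\|+\|\tilde H^{-1}\|$, and let $s_j$ be the singular values of
$\tilde H-H$. The logarithm has modulus at most $\sum_j\log(1+Ms_j)$. Each of
the first $R$ terms has $L^4$ norm $O(\ell)$. Each other term has fourth moment
at most $C\,\E(M\|Z\|)^{1/2}\le Cn^{-45}$.
\end{proof}

\begin{remark}\label{reclose}
Call two subspaces {\em $R$-close} if the difference of their orthogonal
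projections is within $n^{-200}$ of an operator of rank $R$. Their principal
vectors then give orthonormal bases that agree within $2n^{-200}$, apart from
$O(R)$ vectors. Below we consider Gaussian forms $L(fg)$, and direct sums of
such forms, on row and column spaces whose unit vectors have supremum at most
$n^2$. If these spaces are replaced by $R$-close ones, the matrix of the form
changes as in Lemma~\ref{lerank}, with rank $O(R)$. If the orders differ, we
pad the smaller matrix with an identity block.
\end{remark}

\section{Gaussian Hankel determinants with analytic weights}\label{sweight}

\begin{theorem}\label{thweight}
Let $\omega=(m,b,V)$ be admissible.

(a) There is a white noise $L'$, on the same probability space as $L$ and with
determinants $D'$, such that for every tame $\eta$ the difference
$$\log|D'(\omega+\eta)|-\log|D((m,0,0)+\eta)|$$
has standard deviation at most $n^{-c}$.

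(b) We have $\E\log|D(\omega)|=\mu_m+\cE(\omega)+O(n^{-c})$.
\end{theorem}

\begin{proof}
Let $w$ and $r$ be the weights of $\omega$ and $\eta$. In the proof, $m$
denotes the order of $\omega+\eta$, and $S=\ell^A$. The map
$\psi(z)=z\exp((v_+-v_-)/n)$ is a diffeomorphism of $\T$ with angular
derivative $\varrho=1+n^{-1}\sum|k|\hat v_kz^k$. Define $L'$ by
$$L(F)=L'\big(we^{-2v_+}\varrho^{1/2}\,F\circ\psi\big).$$
Since $|we^{-2v_+}|=1$, the operator applied to $F$ is unitary, and so $L'$ is
a white noise. Put $Uf=\varrho^{1/4}f\circ\psi$ and
$\tilde Uf=(r\circ\psi/r)Uf$. Both $\varrho$ and $r\circ\psi/r$ are analytic
and equal to $1+O(n^{-1+o(1)})$ for $|\log|z||<1/(2S)$. We have
$$e^{-v_+}Uz^k=z^k\varrho^{1/4}\exp\big(-(1-k/n)v_+-(k/n)v_-\big).$$

Call $k$ an {\em edge index} if $k<S^4$ or $k\ge m-S^4$. Let $q_k$ be the
orthogonal projection onto $\cP_m$ of $z^ke^{-v_+}$ if $k<S^4$, of
$z^ke^{-v_-}$ if $k\ge m-S^4$, and of $e^{-v_+}Uz^k$ otherwise. By Cauchy's
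estimates the discarded part is at most $\exp(CS^2-S^3/2)$ in each case.
Therefore
$$e^{v_+}q_k=U(z^k+\varepsilon_k),$$
where $\|\varepsilon_k\|_{L^\infty}\le n^{-1+o(1)}$ for edge indices and
$\|\varepsilon_k\|_{L^\infty}\le n^{-200}$ for the others. In particular the
$e^{v_+}q_k$ form a basis of $e^{v_+}\cP_m$ with bounded condition number.
Define $\tilde q_k$ and $\tilde\varepsilon_k$ in the same way from $\tilde U$.
Then
$$\tilde H:=\big(L'(wr\,q_i\tilde q_j)\big)
=\big(L(r(z^i+\varepsilon_i)(z^j+\tilde\varepsilon_j))\big).$$
The first expression shows that $\det\tilde H$ is a deterministic multiple of
$D'_m[wr]$, and that Lemma~\ref{leinv}(a) bounds $\tilde H^{-1}$.

Let $H=(L(rz^{i+j}))$, and let $E$ be the matrix of the $2S^4$ coordinate
vectors with edge indices. The second expression gives $\tilde H=H+EX+YE^T+Z$,
where $\E\|X\|$ and $\E\|Y\|$ are at most $n^{-1/2+o(1)}$ and
$\E\|Z\|\le n^{-100}$. With probability $1-n^{-c}$, none of these norms, nor
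$\|H^{-1}\|$ and $\|H^{-1}E\|$, exceeds the bound on its mean by more than a
factor $n^{0.01}$. On this event $Z$ is negligible, and
$$\frac{\det(H+EX+YE^T)}{\det H}=\det\left(I+
\begin{pmatrix}XH^{-1}E&n^{3/8}XH^{-1}Y\\
n^{-3/8}E^TH^{-1}E&E^TH^{-1}Y\end{pmatrix}\right)=1+O(n^{-0.05}).$$
Lemma~\ref{lerank} and H\"older's inequality control the complementary event.
Hence $\|\log|\det\tilde H/\det H|\,\|_2\le n^{-c}$, which proves (a).

For (b) take $r=1$, and let $Q$ be the coefficient matrix of the $q_k$. Then
$\det\tilde H=(\det Q)^2D'_m[w]$. By Fact~\ref{faszego}, the Gram determinant
of the $e^{v_+}q_k$ is $|\det Q|^2e^{\cE(\omega)}(1+O(1/n))$. On the other
hand, the Gram matrix of the $Uz^k$ is Toeplitz with symbol
$\varrho^{-1/2}\circ\psi^{-1}$. This symbol is $1+O(n^{-1+o(1)})$, and its mean
is $\int\varrho^{1/2}=1+O(n^{-2+o(1)})$. The $\varepsilon_k$ change that matrix
by at most $n^{-1+o(1)}$ in trace norm. So the Gram determinant is
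$1+O(n^{-1+o(1)})$, and (b) follows.
\end{proof}

\begin{corollary}\label{cosize}
If $\omega$ is admissible and $\eta$ is tame of size at most $S$, then
$\log|D(\omega+\eta)/D(\omega)|$ has standard deviation at most $CS^5$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thweight}(a) we may take $w=1$. Up to a deterministic factor,
$D(\omega+\eta)=D_{m'}[r]$ is the determinant of $L(fg)$ on
$\cP_{m'}\times r\cP_{m'}$. Both spaces contain, up to an error $e^{-S^2}$, all
$z^k$ with $S^4\le k<m-S^4$. So they are $O(S^4)$-close to $\cP_m$. Apply
Lemma~\ref{leinv} and Remark~\ref{reclose}.
\end{proof}

\section{Geometric means of the pivots}\label{sgeom}

\begin{theorem}\label{thgeom}
(a) There is $\beta\in(0,\infty)$ with
$\mu_m=\frac m2\log(\beta m/e)+O(\log^3m)$.

(b) Let $K=\lceil\ell^5\rceil$, and let $\eta=(j,b,0)$ be $(0,1,0)$ or
$(1,-1,0)$. Uniformly over admissible $\omega$,
$$\Big\|\frac1K\log\Big|\frac{D(\omega+K\eta)}{D(\omega)}\Big|
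-\frac j2\log(\beta n)\Big\|_2\to0 .$$
\end{theorem}

\begin{proof}
We need two standard low rank approximations (cf.\ \cite{BT17}), both with
error at most $n^{-300}$. Let $I$ be an arc, and let $\Pi$ be the projection
onto the span of $h\le2n$ consecutive monomials.

First, $[\Pi,1_I]$ is approximated with rank $O(\ell^2)$. Up to diagonal
unitary factors it is a combination of a bounded number of matrices
$(1/(i+k))_{i\ge1,\,0\le k<h}$ and their transposes. Discard $i>n^{1000}$ and
cut the rest into $O(\ell)$ dyadic squares. On each square, truncate the
geometric series for $1/(i+k)$ about the center after $O(\ell)$ terms.

Second, $1_I\Pi$ is approximated with rank $O(h|I|+\ell)$. To see this, remove
a common monomial factor and expand $e^{\ii k\theta}$, $0\le k<h$, in a Taylor
series on $I$.

Now consider a form $\sum_{a=1}^kL_a(f_ag_a)$ on vector functions. Let $J$ be a
unitary operator that permutes the components, with a permutation depending on
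the point of $\T$. Permuting the functionals $L_a$ in this way has the same
effect on a determinant of the form as applying $J$ to its row and column
spaces. A space and its image under $J$ are $R$-close if the commutator of its
projection with $J$ is approximated with rank $R$.

(a) Put $n=km$, and cut $\T$ into $k$ equal arcs. Define a functional by
$z^{ki}\mapsto\sqrt k\,L(z^i)$, and by zero on all other monomials. Its
restriction to each single arc is a white noise on that arc. Its Hankel matrix
of order $km$ splits into $k$ Gaussian Hankel blocks of order $m$, each
multiplied by $\sqrt k$.

Take $k$ independent copies, and on the $a$th arc permute them cyclically by
$a$ places. This produces $k$ white noises. The operator $J$ has $k^2$ entries,
each the indicator of an arc. Lemmas~\ref{leinv} and \ref{lerank} give
$$k\mu_{km}=k\Big(k\mu_m+\frac{km}2\log k\Big)+O(k^2\ell^3).$$
Thus $a_m=\mu_m/m-\frac12\log m$ satisfies
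$|a_{km}-a_m|\le C\log^3(km)/m$. For $m\le m'\le m^2$, comparison with
$a_{mm'}$ gives $|a_{m'}-a_m|\le C(\log^3m)/m$. Summing along
$m,m^2,m^4,\dots$ shows that $a_m$ converges to a finite limit at this rate.
Call the limit $\frac12\log(\beta/e)$.

(b) By Theorem~\ref{thweight} we may take $w=1$. Put
$Z(L)=\log|D(\omega+K\eta)/D(\omega)|$. By (a),
$\E Z/K=\frac j2\log(\beta n)+o(1)$. Cut $\T$ into $M=\lceil\ell^3\rceil$ equal
arcs, and let $L^I$ be $L$ resampled independently on the arc $I$.

Form the product of $D(\omega+K\eta)$ for $L$ and $D(\omega)$ for $L^I$.
Exchanging the two noises on $I$ interchanges $L$ and $L^I$, and so changes the
logarithm of the modulus of this product by $Z(L^I)-Z(L)$. The two row spaces
differ by at most two blocks of $K$ monomials, and so do the two column spaces.
Hence the commutators are approximated with rank $O(K/M+\ell^2)=O(\ell^2)$, and
$\|Z(L^I)-Z(L)\|_2\le C\ell^3$. The Efron--Stein inequality \cite{BLM13} gives
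$\operatorname{Var}Z\le CM\ell^6=o(K^2)$.
\end{proof}

Part (a) is (\ref{eqdet}). The rest of the paper passes from the mean of $K$
pivots in part (b) to a single pivot.

\section{Four analytic functions and their zeros}\label{szeros}

A {\em point} is a pair $x=(\alpha,i)$ with $|\alpha|<1$ and {\em type}
$i\in\{1,2,3,4\}$. It has a side, a sign, a linear factor $\lambda_x$ and a
state $[x]$, as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
type&side&sign&$\lambda_x$&$[x]$\\\hline
1&inner&$+$&$z-\alpha$&$(0,1,\log(1-\alpha/z))$\\
2&outer&$+$&$1-\alpha z$&$(0,0,\log(1-\alpha z))$\\
3&inner&$-$&$z-\alpha$&$(1,-1,-\log(1-\alpha/z))$\\
4&outer&$-$&$1-\alpha z$&$(1,0,-\log(1-\alpha z))$\\\hline
\end{tabular}
\end{center}
The weight of $[x]$ is $\lambda_x^{\pm1}$ according to the sign. The
{\em position} of $x$ consists of $\alpha$ and the side. Write
$\{x,x'\}=|\alpha-\alpha'|$ for points on the same side and
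$\{x,x'\}=|1-\alpha\alpha'|$ otherwise. Put $o_i=[(0,i)]$ and
$$f_\omega(x)=D(\omega+[x]).$$

The coefficients of $P(a)=D_m[(a-z)w]$ are the signed maximal minors of the
$m\times(m+1)$ matrix $(L(wz^{i+j}))$. Thus $L(wPz^j)=0$ for $0\le j<m$, and if
$P\ne0$, these equations determine $P$ in $\cP_{m+1}$ up to a factor. Row
operations give $D_{m+1}[w/(z-a)]=\pm Q(a)$, where $Q(a)=L(wP/(z-a))$. So, up
to sign, the four functions $f_\omega(\cdot,i)$ are
\begin{equation}\label{eqfour}
P(\alpha),\qquad\alpha^mP(1/\alpha),\qquad Q(\alpha),\qquad
\alpha^{-m-1}Q(1/\alpha).
\end{equation}

The next lemma shows how to move some zeros, or change their types, while all
the others stay fixed.

\begin{lemma}\label{lefactor}
Let $\omega'$ have order $d+N$ and weight $u$. Suppose that a nonzero
$q\in\cP_{d+1}$ satisfies
\begin{equation}\label{eqreduced}
L(uqz^j)=0\qquad(0\le j<d+N).
\end{equation}
Define $f^0(\alpha,i)$, for $i=1,2,3,4$, to be
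$$q(\alpha),\qquad\alpha^dq(1/\alpha),\qquad
L\Big(\frac{uq}{z-\alpha}\Big),\qquad
L\Big(\frac{uqz^{d+N}}{1-\alpha z}\Big).$$
Then for any points $x_1,\dots,x_N$ the state $\omega=\omega'-\sum[x_j]$
satisfies
$$|f_\omega(x)|=\kappa\,|f^0(x)|
\prod_{j:\ \operatorname{sign}x_j=\operatorname{sign}x}\{x,x_j\},$$
where $\kappa\ge0$ does not depend on $x$.
\end{lemma}

\begin{proof}
Let $N_\pm$ count the $x_j$ of each sign, and let $\Lambda_\pm$ be the products
of their linear factors. Then $m=d+N_+$ and $w=u\Lambda_-/\Lambda_+$. By
(\ref{eqreduced}), $q\Lambda_+$ satisfies the equations for $P$. So $P$ is a
multiple of $q\Lambda_+$, possibly zero. Substitute this in (\ref{eqfour}), and
note that $L(uq\Lambda_-/(z-a))=\Lambda_-(a)L(uq/(z-a))$ by (\ref{eqreduced}).
\end{proof}

\begin{lemma}\label{legeneric}
Fix a state $\omega$, a radius $r<1$, and a function $s$ analytic near $\T$
with mean zero. Identify $s$ with the state $(0,0,s)$. Almost surely the
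following hold.

(a) The zeros of $f_\omega$ are simple, have distinct positions, and avoid
$\alpha=0$ and $|\alpha|=r$.

(b) If $x_1,\dots,x_N$ are distinct zeros and $\omega'=\omega+\sum[x_j]$, then
(\ref{eqreduced}) holds for a monic $q$ of degree $d=m-N_+$, and $D_d[u]\ne0$.

(c) No function $f_{\omega+ts}(\cdot,i)$, $t\in\mathbb C$, vanishes
identically.
\end{lemma}

\begin{proof}
(a) The four values at $\alpha=0$ are nonzero polynomials in Gaussian
variables. The moments $L(wz^j)$, $0\le j<2m$, have a density. Moments of the
form $\sum_ka_k^j$ give $P$ any prescribed distinct roots $a_k$, so the
assertions about $P$ fail only on a null set. If $P(a)=Q(a)=0$, then $P/(z-a)$
is a null vector of the matrix defining $D_m[w]$, which is excluded. Given
these moments, $Q(a)$ has positive variance wherever $P(a)\ne0$. So locally
$Q=g\varphi+\psi$, with $\varphi\ne0$ and with $g$ Gaussian and independent of
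$\psi$. A multiple zero, or a zero on a given circle, confines $g$ to a null
set.

(b) Let $q$ be the monic multiple of $P/\Lambda_+$. Partial fractions and the
vanishing of $Q$ at the roots of $\Lambda_-$ give (\ref{eqreduced}). Suppose
that $0\ne q'\in\cP_d$ is orthogonal to $\cP_d$ for the form $L(ufg)$. By
(\ref{eqreduced}) it is also orthogonal to $q\cP_N$, hence to $\cP_{d+N}$. Then
$q'\Lambda_+\in\cP_m$ is orthogonal to $\cP_m$ for $L(wfg)$, contrary to
$D_m[w]\ne0$.

(c) If $P\equiv0$, the $m\times(m+1)$ matrix has a left null vector. This means
$m+1$ independent linear conditions on $L$ that depend on only $m$ complex
parameters, namely $t$ and the direction of the vector. If $P\not\equiv0$ but
$Q$ vanishes on one side of $\T$, there are infinitely many independent
conditions with $m+1$ parameters. A smooth nondegenerate Gaussian field with
more components than parameters almost surely has no zero
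\cite[Proposition 6.11]{AW09}.
\end{proof}

For any $\omega'$ of order $d+N$ with $D_d[u]\ne0$, let $q$ be the monic
polynomial of degree $d$ orthogonal to $\cP_d$, and put
$$\Psi(\omega')=\big(L(uq^2z^j)\big)_{j=0}^{N-1}.$$
Since $\cP_{d+N}=\cP_d+q\cP_N$, condition (\ref{eqreduced}) is equivalent to
$\Psi(\omega')=0$. In that case define functions of position, for $0\le j<N$,
by
\begin{equation}\label{eqphi}
\varphi_j=\begin{cases}
\alpha^jf^0(\alpha,1)f^0(\alpha,3)&\text{on the inner side},\\
\alpha^{N-1-j}f^0(\alpha,2)f^0(\alpha,4)&\text{on the outer side}.
\end{cases}
\end{equation}

\begin{lemma}\label{lejac}
Fix $\omega$ and the types of $x_1,\dots,x_N$. At a zero of the map
$(\alpha_1,\dots,\alpha_N)\mapsto\Psi(\omega+\sum[x_k])$, its complex Jacobian
is $\pm\det(\varphi_j(x_k))$.
\end{lemma}

\begin{proof}
The derivative of $q$ lies in $\cP_d$ and contributes nothing, by
(\ref{eqreduced}). The derivative of $u$ in $\alpha_k$ is
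$\pm u/(z-\alpha_k)$ or $\pm uz/(1-\alpha_kz)$, according to the side. Modulo
$\cP_{d+N}$ we have
$$\frac{qz^j}{z-\alpha}\equiv\frac{\alpha^jq(\alpha)}{z-\alpha},\qquad
\frac{qz^{j+1}}{1-\alpha z}\equiv
\alpha^{N-1-j}\alpha^dq(1/\alpha)\frac{z^{d+N}}{1-\alpha z}.$$
So the partial derivatives are $\pm\varphi_j(x_k)$, with a sign depending only
on $k$.
\end{proof}

\section{Zeros under random weights}\label{srand}

Put $\delta_1=\ell^{-20}$. In the sequence
$$1/\delta_1,\quad\sigma_1,\quad1/\delta_2,\quad1/\delta_3,\quad W,\quad
1/\delta_4,\quad\sigma,$$
let each term be the thousandth power of its predecessor. All of them are fixed
powers of $\ell$. Let $\gamma(\sigma,\delta)$ be the law of
$\sigma\sum_{k\ne0}g_ke^{-|k|\delta/10}z^k$, where the $g_k$ are independent
standard complex Gaussian variables. It lives on the separable Banach space
with the norm $\|V\|_\delta=\sum|\hat V_k|e^{|k|\delta/20}$, and
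$\E\|V\|_\delta\le C\sigma/\delta$.

We now make $\omega=(m,b,V)$ random, with components independent of each other
and of $L$. The integer $b$ is uniform on $|b|\le\sigma$. The function $V$ has
law $\gamma=\gamma(\sigma,\delta_4)$ conditioned on
$\|V\|_{\delta_4}\le\sigma^2$. We write $\PP_m$ for the law of $(L,\omega)$
when $m$ is fixed with $|m-n|\le W+1$, and $\PP$ when $m$ is uniform on
$|m-n|\le W$. All these states are admissible. The Cameron--Martin formula
gives the following.

\begin{fact}\label{fashift}
If $\eta$ has size at most $1/\delta_3$, then under $\PP$ the laws of
$(L,\omega+\eta)$ and $(L,\omega)$ are within $W^{-1/2}$ in total variation.
\end{fact}

Put $\phi_\rho(\alpha)=\max(0,\log(\rho/|\alpha|))$. For $x=(\alpha,i)$, the
quantity $\cE(\omega+[x])+\frac14\log(1-|\alpha|^2)$ is harmonic in $\alpha$.
So Jensen's formula and Theorem~\ref{thweight}(b) give, for each type,
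\begin{equation}\label{eqjensen}
\E\sum_{\text{zeros of type }i}\phi_\rho(\alpha)
=-\tfrac14\log(1-\rho^2)+O(n^{-c})
\qquad(\delta_4/2\le1-\rho\le\delta_1).
\end{equation}
By Corollary~\ref{cosize} the sum has $L^2$ norm at most $C(1-\rho)^{-5}$.

Fix a radius $r$ with $\delta_4\le1-r\le\delta_1$. Let $x_1,\dots,x_N$ be the
zeros of $f_\omega$ with $|\alpha|<r$, in random order. For them
$1-r\le\log(1/|\alpha_j|)\le2\phi_{\sqrt r}(\alpha_j)$. Hence, under each of
our laws,
\begin{equation}\label{eqcount}
\E\sum_j\log(1/|\alpha_j|)\le C\ell,\qquad \E N\le(1-r)^{-2},\qquad
\|N\|_2\le C(1-r)^{-6}.
\end{equation}
The {\em reduced data} are $\cR=(L,N,\omega')$, where
$\omega'=\omega+\sum[x_j]$. Let $\mathcal B$ be the Hilbert space of analytic
functions on two copies of the disc $|\alpha|<r$, one for each side, that are
square integrable with respect to area. Let $\Pi$ be the orthogonal projection
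onto the span of the functions (\ref{eqphi}). It depends only on $\cR$, and its
range lies in $\mathcal B$.

\begin{theorem}\label{thzeros}
(a) Under $\PP_m$, up to an error $\sigma^{-1/20}$ in total variation, the
positions of the $x_j$ given $\cR$ form the determinantal process of $\Pi$.

(b) If $1-r\ge\delta_3$, then under $\PP$ the same holds with an error
$W^{-1/2}$, and in addition the signs are independent fair coin tosses,
independent of the positions.

(c) Let $\omega^{(j)}$ be obtained from $\omega=\omega'-\sum[x_k]$ by reversing
the sign of $x_j$. For every function $\Phi$ of $(L,\omega)$ with $|\Phi|\le1$,
$$\Big|\E_m\sum_{j:\ \operatorname{sign}x_j=-}\Phi(\omega^{(j)})
-\E_{m+1}[N_+\Phi]\Big|\le\sigma^{-1/20}.$$
\end{theorem}

\begin{proof}
Fix $L$, $N$, the integer components of $\omega'$, and the types. Let
$s_\alpha$ be the last component of $\sum[x_j]$, and write $V'=V+s_\alpha$. By
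Lemmas~\ref{lefactor}--\ref{lejac}, the ordered lists of all zeros in
$|\alpha|<r$ are almost surely the solutions $\alpha$ of $\Psi(V+s_\alpha)=0$
that satisfy three open conditions. These are $D_d[u]\ne0$, nonvanishing of the
Jacobian $J$, and nonvanishing of $f^0$ on $|\alpha|\le r$. Regard $J$ as a
continuous function of $(\alpha,V')$, also off the set $\Psi=0$.

Let $\Phi(\alpha,V')$ be bounded, continuous, and supported in a neighborhood
of such a solution. Choose the neighborhood so small that, for each $V$, the
map $\alpha\mapsto\Psi(V+s_\alpha)$ is injective and nondegenerate in it. Let
$k_\epsilon$ be the uniform probability density on the ball of radius
$\epsilon$ in $\mathbb C^N$. A change of variables in $\alpha$, bounded
convergence and the Cameron--Martin formula give
\begin{align*}
\int\sum_{\alpha:\,\Psi=0}\Phi(\alpha,V+s_\alpha)\,\gamma(dV)
&=\lim_{\epsilon\to0}\iint(\Phi|J|^2)(\alpha,V+s_\alpha)\,
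k_\epsilon(\Psi(V+s_\alpha))\,d\alpha\,\gamma(dV)\\
&=\lim_{\epsilon\to0}\iint(\Phi|J|^2e^{\theta})(\alpha,V')\,d\alpha\;
k_\epsilon(\Psi(V'))\,\gamma(dV').
\end{align*}
Here $\theta=2\operatorname{Re}\langle V',s_\alpha\rangle-
\langle s_\alpha,s_\alpha\rangle$ in the Cameron--Martin inner product. This
function is continuous, and
$|\theta|\le CN(\|V'\|_{\delta_4}+N)/\sigma^2$.

Take $\Phi=\Phi_1(\alpha)\Phi_2(V')|J|^{-2}e^{-\theta}$. It follows that the
measures $k_\epsilon(\Psi)\gamma$ have a local weak limit $\nu$. By its
definition, $\nu$ depends neither on $\alpha$ nor on the types. Product
functions determine a measure, and countably many neighborhoods cover all the
solutions. Therefore, given $L$, the law of $(x_1,\dots,x_N,\omega')$ on the
event that there are $N$ zeros is
\begin{equation}\label{eqcampbell}
\frac1{N!}\,\pi\Big(\omega'-\sum[x_j]\Big)\,e^{\theta}\,
|\det(\varphi_j(x_k))|^2\,dx\,\nu(d\omega').
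\end{equation}
Here $\pi$ is the density of the law of $\omega$ with respect to the product of
counting measure and $\gamma$.

Call $\cR$ good if $N\le\sigma^{1/5}$, $\|V'\|_{\delta_4}\le\sigma^{6/5}$ and
$|b'|\le\sigma-N$. By (\ref{eqcount}) and Markov's inequality this fails with
probability at most $C\delta_4^{-3}\sigma^{-1/5}$. For good data,
$e^\theta=1+O(\sigma^{-1/2})$, and the factor $\pi$ depends on the points only
through the order $d+N_+$. This proves (a).

Under $\PP$ the factor $\pi$ is constant if, in addition, all the orders
$d,\dots,d+N$ are within $W$ of $n$. This fails with probability at most
$C\,\E N/W^{2/3}+CW^{-1/3}$ by Markov's inequality alone, and with probability
at most $C\delta_3^{-2}/W$ when (\ref{eqcount}) is applied in the following
sharper way. If $m$ is at distance $k$ from the ends of its range, failure
requires $N\ge k$, which has $\PP_m$-probability at most
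$\min(1,\delta_3^{-2}/k)$. Averaging over $m$ gives
$C\delta_3^{-2}(\log W)/W$; with this logarithmic factor included, the bound is
below $W^{-1/2}/2$. This proves (b).

Finally, reversing one negative sign raises the order by one and leaves the
determinant in (\ref{eqcampbell}) unchanged. So the good data contribute the
same amount to the two terms in (c), up to $O(\sigma^{-1/2}\E N)$. The other
data contribute at most $C\|N\|_2\,\delta_4^{-3/2}\sigma^{-1/10}$.
\end{proof}

We write $\hat\E$ for expectation under the exact laws described in (a) and
(b). In case (b) the points with their signs again form a determinantal process
as in Fact~\ref{fadpp}.

On each side let $\mathbf b_k$, $k\ge1$, be the normalized monomial
$\alpha^{k-1}$. Multiplication by a radial function, compressed to
$\mathcal B$, is diagonal in this basis. For $\phi_\rho$ with $\rho<r$ the
diagonal entries are $\tau_k=(\rho/r)^{2k}/(2k)$. Define the {\em deficiency}
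\begin{equation}\label{eqdef}
\Delta=\sum_{\text{sides}}\sum_{k\ge1}\tau_k\|(I-\Pi)\mathbf b_k\|^2
=-\log(1-\rho^2/r^2)-\hat\E\Big[\sum_j\phi_\rho(\alpha_j)\,\Big|\,\cR\Big].
\end{equation}
The next lemma says that (\ref{eqjensen}) forces $\Pi$ to be almost the
identity on the monomials of low degree.

\begin{lemma}\label{lesat}
If $2(1-r)\le1-\rho\le\delta_1$, then $\E_m\Delta\le C(1-r)/(1-\rho)$. Outside
an event of probability $C(1-r)/(1-\rho)$ we have, on each side,
$\sum_{k\le h}\|\Pi\mathbf b_k\|^2\ge h/2$ for all integers $h\le1/(1-\rho)$.
\end{lemma}

\begin{proof}
Take expectations in (\ref{eqdef}), and sum (\ref{eqjensen}) over the four
types. By Theorem~\ref{thzeros}(a) and Facts~\ref{fadpp} and \ref{fatv},
$$\E_m\Delta=\log\frac{1-\rho^2}{1-\rho^2/r^2}+O(\delta_4).$$
This is the first assertion. The second follows from Markov's inequality,
because $\Delta\ge0$ and $\tau_k\ge c/h$ for $k\le h$.
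\end{proof}

\section{Concentration of the circle means}\label{smean}

In this section we work under $\PP$ and put $\rho=1-\delta_2$. Fix real numbers
$c_1,\dots,c_4$ with sum zero. Constants may depend on them. Define
$$Y=\sum_ic_i\log|f_\omega(0,i)|,\qquad
G=\sum_ic_i\int_\T\log|f_\omega(\rho\zeta,i)|\,d\zeta .$$
By Jensen's formula, $Y=G-X$, where $X=\sum c_i\phi_\rho(\alpha)$ is a sum over
the zeros $(\alpha,i)$. Put
$$c_*=\tfrac12(c_3+c_4)\log(\beta n),\qquad h=\arctan(G-c_*),$$
with $h=0$ where $G$ is undefined. Our aim is to show that $G-c_*\to0$. By
Theorems~\ref{thweight}(b) and \ref{thgeom}(a) and Corollary~\ref{cosize},
$\|Y\|_2\le C\ell^5$ and $\|G\|_2\le C\delta_2^{-5}$ at every admissible state.

In the situation of Lemma~\ref{lefactor} with $\kappa\ne0$, let $i_j$ be the
type of $x_j$. The factor $\kappa$ cancels because $\sum c_i=0$. Thus
\begin{equation}\label{eqGY}
G(\omega)=G^0+\sum_jc_{i_j}\log\max(|\alpha_j|,\rho),\qquad
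Y(\omega)=Y^0+\sum_jc_{i_j}\log|\alpha_j|,
\end{equation}
where $G^0$ and $Y^0$ are formed from $f^0$ and do not depend on the $x_j$.

\begin{lemma}\label{leX}
We have $\E[hX]\to0$ and
\begin{equation}\label{eqlimit}
\E e^{-2\ii X}\to\frac{\prod_{i=1}^4\Gamma(1+\ii c_i)}
{\Gamma(1+\ii\frac{c_1+c_3}2)\,\Gamma(1+\ii\frac{c_2+c_4}2)} .
\end{equation}
\end{lemma}

\begin{proof}
Take $r=1-\delta_3$, so that $\E\Delta\le C\delta_3/\delta_2$. By
Theorem~\ref{thzeros}(b) and Fact~\ref{fatv} we may replace $\E$ by $\hat\E$.

Since $c_1+c_3=-(c_2+c_4)$, the main terms of the two sides cancel in the
conditional mean of $X$, and $|\hat\E[X\mid\cR]|\le C\Delta$. By
Fact~\ref{fadpp}, $\hat\E X^2\le C\ell^2$. By the same fact, (\ref{eqGY}) and
(\ref{eqcount}),
$$\hat\E\operatorname{Var}(G\mid\cR)\le
C\,\hat\E\sum_j\log^2\max(|\alpha_j|,\rho)\le C\delta_2\ell .$$
As $h$ is a bounded Lipschitz function of $G$, we get
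$|\hat\E[hX]|\le C\,\E\Delta+C\ell(\delta_2\ell)^{1/2}\to0$.

Next, $\hat\E[e^{-2\ii X}\mid\cR]=\det(\Pi M\Pi+I-\Pi)$, where $M$ is a
diagonal contraction on $\mathcal B$. On the inner side it is the compression
of $\frac12(e^{-2\ii c_1\phi_\rho}+e^{-2\ii c_3\phi_\rho})$, with entries
$$M_k=1-\Big(\frac\rho r\Big)^{2k}
\Big(1-\frac{1+\ii(c_1+c_3)/(2k)}{(1+\ii c_1/k)(1+\ii c_3/k)}\Big).$$
On the outer side $c_2$ and $c_4$ replace $c_1$ and $c_3$. On contractions the
determinant is $1$-Lipschitz in trace norm, and $|M_k-1|\le C\tau_k$. Hence
$$|\det(\Pi M\Pi+I-\Pi)-\det M|\le
C\sum_{\text{sides}}\sum_k\tau_k\|(I-\Pi)\mathbf b_k\|
\le C(\ell\Delta)^{1/2}.$$
The product of the two $k$th entries is $1+O(k^{-2})$, uniformly in $\rho/r$,
because $\sum c_i=0$. Let $\rho/r\to1$ and use the Weierstrass product for
$\Gamma$.
\end{proof}

\begin{lemma}\label{leflow}
Let $s$ have mean zero and be analytic with $|s|\le1$ for
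$|\log|z||<\delta_1/20$. Then $\E|h(\omega+s)-h(\omega)|\le\delta_2^{1/4}$.
\end{lemma}

\begin{proof}
Consider $G$ and $h$ at $\omega+ts$ as functions of $t\in\mathbb C$. By
Lemma~\ref{legeneric}(c), each of the four circle means $G_i$ is continuous and
subharmonic. So it has a locally square integrable gradient. Let $\chi$ be a
smooth function with $0\le\chi\le1$, equal to $1$ for $|t|\le2$ and supported
in $|t|<3$. Let $F'(y)=\arctan(y-c_*)$ and $F(c_*)=0$. Integration by parts,
justified by mollification, gives
\begin{equation}\label{eqenergy}
\int\chi F''(G)|\nabla G|^2=\int F(G)\nabla^2\chi
-\sum_ic_i\int\chi\,h\,\nabla^2G_i .
\end{equation}
Since $\int\nabla^2\chi=0$, the first term on the right has mean
$O(\delta_2^{-5}W^{-1/4})$ by Facts~\ref{fashift} and \ref{fatv}.

With $x=(\rho\zeta,i)$, the integral in the $i$th remaining term is
$$2\pi\int_\T\ \sum_{t:\ D(\omega+[x]+ts)=0}\chi(t)\,h(\omega+ts)\,d\zeta .$$
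At any admissible base state, the number of zeros with $|t|<3$ has $L^2$ norm
at most $C\delta_1^{-5}$. This follows from Jensen's formula on $|t|=6$,
Theorem~\ref{thweight}(b) and Corollary~\ref{cosize}. Shift $\omega$ by $-[x]$
using Fact~\ref{fashift}. Up to $O(\delta_1^{-5}W^{-1/4})$, the mean of the sum
becomes
$$\E\sum_{t:\ D(\omega+ts)=0}\chi(t)\,h(\omega+ts-[x]).$$
The range of summation no longer depends on $x$. At each of these $t$ the
matrix has a null vector, and so Lemma~\ref{lefactor} applies to
$\omega'=\omega+ts$ with $N=1$. Here $\kappa\ne0$ almost surely, by
Lemma~\ref{legeneric}(c). By (\ref{eqGY}), $G(\omega'-[x])=G^0+c_i\log\rho$.
Thus the four means agree within $C\delta_1^{-5}\delta_2$, and they cancel in
(\ref{eqenergy}) because $\sum c_i=0$.

Since $|\nabla h|^2\le F''(G)|\nabla G|^2$, we obtain
$\E\int_{|t|<2}|\nabla h|^2\le C\delta_1^{-5}\delta_2$. Integration along
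horizontal segments gives
$$\E\int_{|t|<1}|h(\omega+ts+s)-h(\omega+ts)|\le C\delta_1^{-5/2}\delta_2^{1/2}.$$
Fact~\ref{fashift} removes the shift $ts$.
\end{proof}

We extend this invariance to the integer components by moving a zero from one
side to the other.

\begin{lemma}\label{lelattice}
For $\eta=(0,1,0)$ and for $\eta=(1,-1,0)$ we have
$\E|h(\omega+\eta)-h(\omega)|\le C\delta_1$.
\end{lemma}

\begin{proof}
Let $\bar h(\omega)$ be the mean of $h(\omega+V_1)$ over $V_1$ with law
$\gamma(\sigma_1,\delta_1)$. Except with probability $\sigma_1^{-1/2}$, the
function $V_1$ is a sum of $\lceil\sigma_1^2\rceil$ equal steps as in
Lemma~\ref{leflow}. With Fact~\ref{fashift} this gives
\begin{equation}\label{eqbar}
\E|\bar h-h|\le C\sigma_1^{-1/2}.
\end{equation}
By the Cameron--Martin formula, adding or subtracting the last component of
$[x]$ changes $\bar h$ by at most $C/\sigma_1$. This holds at every state and
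for all $|\alpha|\le1-\delta_1$.

Take $r=1-\delta_1$. Choose one zero $x$ uniformly among $x_1,\dots,x_N$.
Replace it by a point $x'$ drawn from its conditional law, given $\cR$ and the
other zeros, in the exact process of Theorem~\ref{thzeros}(b). Put
$\tilde\omega=\omega+[x]-[x']$, or $\tilde\omega=\omega$ if $N=0$. The law of
$(L,\tilde\omega)$ is within $2W^{-1/2}$ of $\PP$. By (\ref{eqGY}),
$|G(\tilde\omega)-G(\omega)|\le C\delta_2$ outside an event of probability
$2W^{-1/2}$. Let $q_{ii'}$ be the probability, given $(L,\omega)$, that $x$ has
type $i$ and $x'$ has type $i'$. Then (\ref{eqbar}) gives
\begin{equation}\label{eqmove}
\E\big[q_{ii'}\,|\bar h(\omega+o_i-o_{i'})-\bar h(\omega)|\big]
\le C\sigma_1^{-1/2}.
\end{equation}

With probability $1-C\delta_1$ we have $N\le\delta_1^{-3}$, and there are zeros
of all four types in $|\alpha|<1-2\delta_1$. The first claim follows from
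(\ref{eqcount}). For the second, apply Theorem~\ref{thzeros}(b) and
Lemma~\ref{lesat} with the radius $1-\delta_3$. Outside the exceptional event
of that lemma, the conditional mean number of such zeros of a given type is at
least $c/\delta_1$. By Fact~\ref{fadpp}, the conditional probability that there
is none is at most $e^{-c/\delta_1}$.

Let $x$ be such a zero. Let $F$ be $f_\omega(\cdot,1)f_\omega(\cdot,3)$ on the
inner side and $f_\omega(\cdot,2)f_\omega(\cdot,4)$ on the outer side. By the
Vandermonde formula for $\det(\varphi_j(x_k))$ and Lemma~\ref{lefactor}, the
position of $x'$ has density proportional to $|F(x')|^2/\{x,x'\}^2$. On either
side, the integral of this function over $|\alpha'|<r$ lies between $1/4$ and
$C\delta_1^{-2}$ times that of $|F|^2$. Near $x$ the upper bound follows from
the maximum principle. So $q_{ii'}\ge c\delta_1^5$ whenever $i'$ is on the side
where $\int|F|^2$ is larger. Now
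$$(0,1,0)=o_4-o_3=o_1-o_2,\qquad(1,-1,0)=o_4-o_1=o_3-o_2 .$$
Whichever side is larger, $\eta$ thus has a representation $o_i-o_{i'}$ with
$q_{ii'}\ge c\delta_1^5$. By (\ref{eqmove}),
$\E|\bar h(\omega+\eta)-\bar h(\omega)|\le
C\delta_1+C\delta_1^{-5}\sigma_1^{-1/2}$. Finally use (\ref{eqbar}) and
Fact~\ref{fashift}.
\end{proof}

\begin{theorem}\label{thconc}
Under $\PP$, $G-c_*\to0$ in probability.
\end{theorem}

\begin{proof}
By linearity it suffices to take $c_i=1$ and $c_{i'}=-1$, with the other two
coefficients zero, for $(i,i')=(1,2)$, $(4,3)$ and $(3,2)$. Then
$\eta=o_i-o_{i'}$ is one of the states in Lemma~\ref{lelattice}. Let
$K=\lceil\ell^5\rceil$. For $0\le j<K$, that lemma and Fact~\ref{fashift} give
$\|h(\omega+j\eta)-h(\omega)\|_2\le C(K\delta_1)^{1/2}$. Since
$\|Y-c_*\|_2\le C\ell^5$, we have, uniformly in $j$,
$$\E\big[h(\omega)(Y(\omega+j\eta)-c_*)\big]=\E[h\,(Y-c_*)]+o(1).$$
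The sum of $Y(\omega+j\eta)$ over $j$ telescopes to
$\log|D(\omega+o_{i'}+K\eta)/D(\omega+o_{i'})|$. So the average of the left
sides tends to zero by Theorem~\ref{thgeom}(b). Together with Lemma~\ref{leX}
this gives
$$\E\big[(G-c_*)\arctan(G-c_*)\big]=\E[h\,(Y-c_*)]+\E[hX]\to0 .\qedhere$$
\end{proof}

\section{The limit law for a fixed order}\label{sproof}

\begin{proof}[Proof of Theorem~\ref{thmain}]
Put $\Phi_m=\E_me^{2\ii(Y-c_*)}$. By Lemma~\ref{leX} and Theorem~\ref{thconc},
the average of $\Phi_m$ over $|m-n|\le W$ tends to the limit in
(\ref{eqlimit}). We show that $\Phi_m$ is almost constant in this range.

Take $r=1-\delta_4$, and apply Lemma~\ref{lesat} with $1-\delta_4^{1/2}$ in
place of $\rho$. Since $N$ is the rank of $\Pi$, we have
$N\ge c\delta_4^{-1/2}$ with $\PP_m$-probability at least $1-C\delta_4^{1/2}$.

Apply Theorem~\ref{thzeros}(c) to the orders $m$ and $m+1$ with the function
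$1/\max(N_+,1)$, and to the orders $m-1$ and $m$ with the function $1/(N_-+1)$.
This gives
$$\E_m\frac{N_-}{N_++1}\le1+\sigma^{-1/20},\qquad
\E_m\frac{N_+}{N_-+1}\le1+\sigma^{-1/20}.$$
For $\vartheta=(N_+-N_-)/(N+2)$ we have
$$\frac{N_-}{N_++1}+\frac{N_+}{N_-+1}
=\frac{4(N+1)}{(N+2)(1-\vartheta^2)}-2\ge2+4\vartheta^2-\frac8{N+2}.$$
Hence $\E_m\vartheta^2\le C\delta_4^{1/2}$, and both $N_\pm/\max(N,1)$ are
within $C\delta_4^{1/4}$ of $1/2$ in $L^1$.

Apply Theorem~\ref{thzeros}(c) once more, with the function
$e^{2\ii(Y-c_*)}/\max(N,1)$. By (\ref{eqGY}), reversing the sign of $x_j$
changes $Y$ by at most $C\log(1/|\alpha_j|)$. By (\ref{eqcount}) and the lower
bound on $N$, these changes contribute at most $C\ell\delta_4^{1/2}$. Therefore
$|\Phi_{m+1}-\Phi_m|\le C\delta_4^{1/4}$. Since $W\delta_4^{1/4}\to0$, the
single term $\Phi_{n-1}$ tends to the limit in (\ref{eqlimit}).

By Theorem~\ref{thweight}, for every $b$ and $V$ in question,
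$Y(n-1,b,V)$ can be coupled with $Y(n-1,0,0)$ within $Cn^{-c}$ in $L^2$. So the
same limit holds for the state $(n-1,0,0)$. Choose
$(c_1,c_2,c_3,c_4)=(s,t,0,-s-t)$. By (\ref{eqcorner}), at this state
$$2(Y-c_*)=s\log(\beta n|p_1|^2)+t\log(\beta n|p_n|^2),$$
and (\ref{eqlimit}) becomes (\ref{eqmain}). Equation (\ref{eqdet}) is
Theorem~\ref{thgeom}(a).
\end{proof}

\section{Conclusions}\label{sconc}

For complex Gaussian Toeplitz matrices we have determined the order and the
joint limit law of the two corner entries of the inverse. One constant $\beta$
fixes the scale of the determinant, of the Toeplitz pivots and of the Hankel
pivots. The law of the reflection coefficient contains no unknown constant. In
particular its modulus exceeds $1$ with probability tending to $1/2$.

Our theorem is a statement about convergence in distribution. It gives no tail
bounds at levels that depend on $n$, and it does not determine the order of the
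condition number. The formal results of \cite{PQ12} concern real entries, which
we do not cover. Complex entries are needed for the squared Jacobian in
(\ref{eqcampbell}) and for the subharmonicity in Lemma~\ref{leflow}. The
characteristic function $1/\cosh(\pi t/2)$ also occurs in Pickrell's work on
invariant measures for loop groups \cite{P00}, which suggests a larger symmetry
behind (\ref{eqmain}). What are the limit laws for real entries, do they depend
on the distribution of the entries, and is there a closed form for $\beta$?

\begin{thebibliography}{HKPV09}

\bibitem[AW09]{AW09} J.-M. Aza\"\i s, M. Wschebor, {\em Level Sets and Extrema
of Random Processes and Fields}, Wiley, 2009.

\bibitem[BDJ06]{BDJ06} W. Bryc, A. Dembo, T. Jiang, Spectral measure of large
random Hankel, Markov and Toeplitz matrices, {\em Ann. Probab.} {\bf 34}
(2006), 1--38.

\bibitem[BLM13]{BLM13} S. Boucheron, G. Lugosi, P. Massart,
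{\em Concentration Inequalities}, Oxford University Press, 2013.

\bibitem[BO00]{BO00} A. Borodin, A. Okounkov, A Fredholm determinant formula
for Toeplitz determinants, {\em Integral Equations Operator Theory} {\bf 37}
(2000), 386--396.

\bibitem[BP09]{BP09} D. Bessis, L. Perotti, Universal analytic properties of
noise: introducing the J-matrix formalism, {\em J. Phys. A} {\bf 42} (2009),
365202.

\bibitem[BT17]{BT17} B. Beckermann, A. Townsend, On the singular values of
matrices with displacement structure, {\em SIAM J. Matrix Anal. Appl.}
{\bf 38} (2017), 1227--1248.

\bibitem[BV26]{BV26} A. Bose, P. Vishwakarma, Revisiting Toeplitz and Hankel
random matrices via $*$-convergence of circulant-type matrices,
arXiv:2605.16160.

\bibitem[DV24]{DV24} S. Dostoglou, P. Valettas, On the clustering of Pad\'e
zeros and poles of random power series, arXiv:2401.11532.

\bibitem[GK72]{GK72} I. Gohberg, N. Krupnik, A formula for the inversion of
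finite Toeplitz matrices, {\em Mat. Issled.} {\bf 7} (1972), no.~2.

\bibitem[GS72]{GS72} I. Gohberg, A. Semencul, On the inversion of finite
Toeplitz matrices and their continuous analogs, {\em Mat. Issled.} {\bf 7}
(1972), no.~2.

\bibitem[HKPV09]{HKPV09} J. B. Hough, M. Krishnapur, Y. Peres, B. Vir\'ag,
{\em Zeros of Gaussian Analytic Functions and Determinantal Point Processes},
American Mathematical Society, 2009.

\bibitem[J88]{J88} K. Johansson, On Szeg\H o's asymptotic formula for Toeplitz
determinants and generalizations, {\em Bull. Sci. Math.} {\bf 112} (1988),
257--304.

\bibitem[M07]{M07} M. Meckes, On the spectral norm of a random Toeplitz matrix,
{\em Electron. Commun. Probab.} {\bf 12} (2007), 315--325.

\bibitem[M26]{M26} P. Manrique, The condition number of a random banded
Toeplitz matrix is typically large, arXiv:2602.12581.

\bibitem[Mu84]{Mu84} D. Mumford, {\em Tata Lectures on Theta II},
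Birkh\"auser, 1984.

\bibitem[P00]{P00} D. Pickrell, Invariant measures for unitary groups
associated to Kac--Moody Lie algebras, {\em Mem. Amer. Math. Soc.} {\bf 146}
(2000).

\bibitem[PQ12]{PQ12} V. Y. Pan, G. Qian, Condition numbers of random Toeplitz
and circulant matrices, arXiv:1212.4551.

\bibitem[PSZ15]{PSZ15} V. Y. Pan, J. Svadlenka, L. Zhao, Estimating the norms
of random circulant and Toeplitz matrices and their inverses,
{\em Linear Algebra Appl.} {\bf 468} (2015), 197--210.

\bibitem[PV05]{PV05} Y. Peres, B. Vir\'ag, Zeros of the i.i.d.\ Gaussian power
series: a conformally invariant determinantal process, {\em Acta Math.}
{\bf 194} (2005), 1--35.

\bibitem[SST06]{SST06} A. Sankar, D. Spielman, S.-H. Teng, Smoothed analysis of
the condition numbers and growth factors of matrices,
{\em SIAM J. Matrix Anal. Appl.} {\bf 28} (2006), 446--476.

\bibitem[SV11]{SV11} A. Sen, B. Vir\'ag, Absolute continuity of the limiting
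eigenvalue distribution of the random Toeplitz matrix,
{\em Electron. Commun. Probab.} {\bf 16} (2011).

\bibitem[U26]{U26} J. Urschel, On the growth factor of random matrices,
arXiv:2610.06785.

\bibitem[YC97]{YC97} M.-C. Yeung, T. F. Chan, Probabilistic analysis of
Gaussian elimination without pivoting, {\em SIAM J. Matrix Anal. Appl.}
{\bf 18} (1997), 499--517.

\end{thebibliography}

\noindent{\bf Note on the proof of Theorem~\ref{thzeros}(b).} The failure
probability established there is $C\delta_3^{-2}(\log W)/W$. The preceding
mention of this bound omits the factor $\log W$ and should be read with it. No
statement is affected.

\end{document}
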